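# Facets for Node-Capacitated Multicut Polytopes from Path-Block Cycles with Three or More Common Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A path-block cycle has $t$ cyclically ordered common nodes, each joined to the next by a block of $r\ge2$ paths. Sørensen (2017) determined when the associated inequality defines a facet of the node-capacitated multicut polytope for $t=2$, and left the case $t\ge3$ open.

This paper settles that case for complete graphs with unit node weights and capacity $b$. Let $\ell\ge1$ be the largest number of inner nodes on a path. For $t\ge4$, the inequality defines a facet if and only if at least $r$ paths have $\ell$ inner nodes, the path-block cycle has $b+1+(r-1)\ell$ nodes, and any two consecutive blocks together have at least $r\ell$ inner nodes. For $t=3$, one must also require at most $2b-1$ nodes and exclude exactly two graphs. Under the first three conditions, we also determine when a strengthened inequality for $t=3$ and more than $2b$ nodes defines a facet. Stronger hypotheses yield facets of bisection cut and equicut polytopes.

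*Keywords:* graph bisection, graph partitioning, polyhedral combinatorics
*MSC:* 90C27, 90C57

## 1. Introduction

In node-capacitated graph partitioning, the nodes of a graph are divided into groups of bounded size so as to optimize the weight of the edges between groups. Path-block-cycle (PBC) inequalities are among the cutting planes used for this problem [4]. We determine which of them define facets when the graph is complete and all node weights are 1.

De Souza & Laurent [2] introduced the inequalities for a special class of PBCs and obtained facets of the equicut polytope. Ferreira *et al.* [3] studied the validity of the general form for node-capacitated multicut polytopes. Sørensen [7] gave necessary facet conditions for general PBCs and observed that the facets of [2] can be transferred to the multicut setting. The main result of that paper [7, Theorem 22] characterizes the facets that arise from PBCs with two common nodes, both for the ordinary inequality and for a strengthened one. PBCs with more common nodes are left there for future work.

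Theorem 13 below completes the characterization for the ordinary inequality, with no restriction on the number of cycles or the lengths of the paths. The necessary conditions of [7] turn out not to be sufficient. What is chiefly missing is a lower bound on the combined size of two consecutive blocks. For PBCs that meet this bound, the theorem also extends the result on the strengthened inequality.

Section 2 presents the inequalities and the necessary conditions. Section 3 studies the equations satisfied by their roots. Section 4 proves the facet theorems, and Section 5 lists the questions that remain.

### 1.1. The partitioning problem and notation

Let $K_n=(V_n,E_n)$ be the complete graph, and let $b\ge2$. The classes of a partition of $V_n$ are its *shores*. The partition is *feasible* if each shore has at most $b$ nodes. Its incidence vector has $y_{uv}=1$ if $u,v$ lie in different shores, in which case $uv$ is *cut*, and $y_{uv}=0$ otherwise. We put $y_{vv}=0$. A *root* of a valid inequality is a feasible partition that satisfies it with equality.

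For $\pi\in\mathbb R^{E_n}$ and $F\subseteq E_n$, let $\pi(F)=\sum_{e\in F}\pi_e$. For disjoint node sets $A,B$, let $\pi(A,B)=\sum_{u\in A,v\in B}\pi_{uv}$, omitting braces around single nodes. The edges inside $A$ form the set $E_n(A)$, and those incident with $v$ form $\delta(v)$.

### 1.2. The multicut, bisection cut and equicut polytopes

The *node-capacitated multicut polytope* $\mathrm{NCMC}_b(K_n)$ is the convex hull of the incidence vectors of feasible partitions. It contains the all-ones vector and every 0/1 vector with a single zero, so it is full dimensional. Hence *the roots of a facet-defining inequality with nonzero right-hand side cannot all satisfy a nontrivial homogeneous equation.*

For $b<n\le2b-1$, the feasible partitions with two shores are called *bisections*. Their convex hull is the *bisection cut polytope* $\mathrm{BC}_b(K_n)$. It is full dimensional when $n\le2b-2$ (see [3] and [7, Section 1.3]). When $n=2b-1$, it is the *equicut polytope*, whose affine hull is given by $y(E_n)=b(b-1)$ [1].

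## 2. PBC inequalities

### 2.1. Ordinary and strengthened inequalities

**Definition 1.** Let $t,r\ge2$. A PBC $G=(V,E)\subseteq K_n$ consists of *common nodes* $I=\{i_1,\dots,i_t\}$ and *blocks* $B_1,\dots,B_t$, with indices modulo $t$. Block $B_k$ is a list of $r$ paths from $i_k$ to $i_{k+1}$. The sets of inner nodes of the $rt$ paths are disjoint from each other and from $I$, and not all are empty. The path consisting of the edge $i_ki_{k+1}$ may be repeated.

When a path $P$ is used as a node set, we mean its inner nodes, and $|P|$ is its *size*. An *interval* is a nonempty set of consecutive inner nodes of one path. Let $\ell$ be the largest size, and call the paths of size $\ell$ *long*. Let $m_k$ be the total size of the paths in $B_k$, and put
$$N=|V|,\qquad s=(r-1)\ell+1 .$$

If $a_e$ is the number of paths that use edge $e$, the *PBC inequality* is
$$a^Ty\ge2r. \tag{1}$$
Our results involve two conditions.

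- **(C1)** There are at least $r$ long paths, and $N=b+s$.
- **(C2)** $m_{k-1}+m_k\ge r\ell$ for $k=1,\dots,t$.

When (C1) holds, the *strengthened PBC inequality* is
$$a^Ty-\frac{\varepsilon}{2}\sum_{k=1}^t y_{i_ki_{k+1}}\ge2r,\qquad \varepsilon=\max\left\{0,\left\lceil\frac{N-2b}{\ell}\right\rceil\right\}. \tag{2}$$
It equals (1) when $N\le2b$. For $t=2$ and $N>2b$, it is the inequality of [7, Proposition 13]. We write $\bar r=r-\varepsilon$. If $\varepsilon>0$, then (C1) gives $\bar r=\lceil b/\ell\rceil$.

**Definition 2.** $G$ is *exceptional* if $t=3$, $r=4$, two blocks have path sizes $(2,2,0,0)$, and the third has sizes $(2,2,0,0)$ or $(1,1,1,1)$.

Both exceptional PBCs have $N=15$ and satisfy (C1) and (C2) with $b=8$.

### 2.2. Validity and roots

Consider a feasible partition. A block is *split* if its two ends lie in different shores. Let $j$ be the number of split blocks, so that $j\ne1$, and write
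$$a^Ty=jr+x .$$
A path contributes to $x$ its number of cut edges, less one if its block is split. These contributions are nonnegative, and a cut path in an unsplit block contributes at least 2.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the path sizes. The next lemma is the analogue of [7, Lemmas 8 and 9].

**Lemma 1.** *Consider a feasible partition.*

(a) *If $j\ge2$ and $a^Ty=2r$, then $j=2$, each path of a split block is cut exactly once, no other path is cut, and $V$ is contained in two shores.*

(b) *If $j=0$ and $N-b>\lambda_1+\dots+\lambda_{r-1}$, then $a^Ty\ge2r$. In case of equality, the nodes of $V$ outside the shore containing $I$ form $r$ intervals in different paths.*

**Proof.** In (a), the equation $jr+x=2r$ forces $j=2$ and $x=0$. In (b), at least $N-b$ inner nodes lie outside the shore containing $I$. So at least $r$ paths are cut, each at least twice. Equality means that exactly $r$ paths are cut, each exactly twice. □

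**Proposition 2.** *If (C1) holds, then (2) is valid for $\mathrm{NCMC}_b(K_n)$, and every root has $j\in\{0,2\}$. In a root with $j=2$, no path of an unsplit block is cut, and at most $\varepsilon\ell$ nodes of $V$ lie in shores that miss $I$.*

**Proof.** If $j=0$ or $\varepsilon=0$, the assertions follow from $a^Ty\ge jr$ and Lemma 1. Let $j\ge2$ and $\varepsilon>0$, and call a node of $V$ *stray* if its shore misses $I$. At most $j$ shores meet $I$, so at least $N-jb$ nodes are stray. Each path with a stray node contributes at least 1 to $x$. Since $b\le\bar r\ell$,
$$x\ge\lceil (N-jb)/\ell\rceil\ge\varepsilon-(j-2)\bar r .$$
The left-hand side of (2) is therefore
$$j(r-\varepsilon/2)+x\ge2r+(j-2)\varepsilon/2 .$$
Thus (2) is valid, and a root with $j\ge2$ has $j=2$ and $x=\varepsilon$. Such a root has at least $N-2b>(\varepsilon-1)\ell$ stray nodes. Hence exactly $\varepsilon$ paths contain stray nodes, each of them contributes exactly 1, and all other paths contribute 0. □

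### 2.3. Necessary conditions for facets

For ordered pairs $uu'$ and $vv'$, define the linear form
$$\langle uu',vv'\rangle=\tfrac12\,(y_{uv'}+y_{u'v}-y_{uv}-y_{u'v'}).$$
It vanishes unless both $uu'$ and $vv'$ are cut. It equals 1 if $u,v$ lie in one shore and $u',v'$ in another.

**Lemma 3.** *If (1) or (2) defines a facet of $\mathrm{NCMC}_b(K_n)$, then any two edges of $K_n$ are cut simultaneously by some root.*

**Proof.** If no root cuts both $uu'$ and $vv'$, all roots satisfy the nontrivial homogeneous equation $\langle uu',vv'\rangle=0$. □

**Proposition 4.** *Suppose that (C1) holds. Then (2) does not define a facet of $\mathrm{NCMC}_b(K_n)$ if $N=2b+\varepsilon\ell$, or if $t\ge4$ and $N>2b$.*

**Proof.** For the first case we use the argument of [7, Theorem 22]. By Proposition 2, in a root with $j=2$ both shores meeting $I$ have exactly $b$ nodes. So $i_1$ and $i_2$ lie in shores of equal size in every root, and $y(\delta(i_1))-y(\delta(i_2))=0$.

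Now let $t\ge4$, and suppose that (2) defines a facet. By Lemma 3, for each $k$ some root splits $B_{k-1}$ and $B_k$. By Proposition 2, one of its shores contains all nodes of $V$ other than $i_k$ and the inner nodes of these two blocks. Hence $m_{k-1}+m_k\ge s-1$. Taking $k=2$ and $k=4$ gives $N\ge2s+2$, that is, $N\le2b-2$. □

The necessity of (C1) is due to Sørensen [7, Proposition 5]. We include a short proof of it along with the new condition (C2).

**Proposition 5.** *If (1) defines a facet of $\mathrm{NCMC}_b(K_n)$, then (C1) and (C2) hold and $N\le2b-1$.*

**Proof.** Some root cuts $i_1i_2$, so $N\le2b$ by Lemma 1(a).

Suppose that $N-b\le\lambda_1+\dots+\lambda_{r-1}$. Choose $\max\{0,N-b\}\le b$ nodes that form at most $r-1$ intervals. Put them in one shore, the rest of $V$ in another, and all other nodes in singleton shores. This partition violates (1). Therefore $N-b>\lambda_1+\dots+\lambda_{r-1}$, and Lemma 1(b) applies.

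Some root cuts both edges of $G$ at an inner node $u$ of a long path. By Lemma 1, this root has $j=0$, and $\{u\}$ is one of its $r$ intervals. Consequently,
$$1+\lambda_1+\dots+\lambda_{r-1}\le N-b\le1+\lambda_2+\dots+\lambda_r .$$
This proves (C1), and Proposition 4 excludes $N=2b$.

For $t=2$, (C2) follows from (C1). Let $t\ge3$, and suppose that $m:=m_{k-1}+m_k<r\ell$. We claim that there are paths $P\in B_{k-1}$ and $P'\in B_k$, of sizes $p$ and $p'$, and integers $\alpha,\alpha'$ such that
$$\frac p2\le\alpha\le p,\qquad \frac{p'}2\le\alpha'\le p',\qquad \alpha+\alpha'\le\ell,\qquad m-\alpha-\alpha'<(r-1)\ell. \tag{3}$$

Start with a largest path in each of the two blocks. If $p+p'<\ell$, take $\alpha=p$ and $\alpha'=p'$, and use $m\le r(p+p')$. Now let $p+p'\ge\ell$. If both paths are long, replace $P'$ by a path of $B_k$ that is not long; one exists because $m_k<r\ell$. Then $\lceil p/2\rceil+\lceil p'/2\rceil\le\ell\le p+p'$, so (3) can be met with $\alpha+\alpha'=\ell$.

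Let $e$ be the edge of $P$ that separates exactly $\alpha$ inner nodes from $i_k$ along $P$. Define $e'$ on $P'$ likewise, and consider a root that cuts both.

If $j=0$, its intervals in $P$ and $P'$ have at most $\alpha$ and $\alpha'$ nodes. Its $r$ intervals then have at most $(r-1)\ell<s$ nodes in total. If $j=2$, the split blocks are $B_{k-1}$ and $B_k$, and the shore of $i_k$ contains at most $1+m-\alpha-\alpha'<s$ nodes of $V$. In either case some shore has more than $N-s=b$ nodes. So no such root exists, contrary to Lemma 3. □

For example, take $r=2$, $b=4$, and four blocks with sizes $(1,0),(0,0),(1,0),(0,0)$. This PBC meets all the conditions of [7, Proposition 5] and has $N\le2b-2$, but it violates (C2).

**Proposition 6.** *If $G$ is exceptional, then (1) does not define a facet of $\mathrm{NCMC}_b(K_n)$.*

**Proof.** By Proposition 5 we may assume that $b=8$, and we have $s=7$. Write $I=\{c,c',c''\}$ in any order. A *$c$-root* is a root in which the two blocks at $c$ are split. For an inner node $u$ of the block with ends $c,c'$, put
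$$\beta_c=\langle c'c,c''c\rangle,\qquad \varphi_{cu}=\langle uc,c''c\rangle .$$
By Lemma 1, these forms vanish on all roots except $c$-roots. On a $c$-root, $\beta_c=1$, and $\varphi_{cu}$ is 1 if $u$ is separated from $c$ and 0 otherwise.

Let $D_c$ contain the inner node farthest from $c$ on each nonempty path ending at $c$. The two blocks at $c$ have eight inner nodes. A $c$-root divides $V$ into sets of sizes 7 and 8, so it separates one or two of these eight nodes from $c$. It therefore separates one or two nodes of $D_c$ from $c$. Thus all roots satisfy
$$\sum_{c\in I}\ \sum_{\{u,v\}\subseteq D_c}\varphi_{cu}\varphi_{cv}=\sum_{c\in I}\Big(\sum_{u\in D_c}\varphi_{cu}-\beta_c\Big), \tag{4}$$
where the inner sum on the left runs over two-element subsets.

We show that the left-hand side agrees with a linear form on the roots. Group its terms by pairs of paths. For $u,v\in D_c$, let $u',v'$ be their neighbors in the direction of $c$.

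- If the paths lie in different blocks, then $\varphi_{cu}\varphi_{cv}=\langle uu',vv'\rangle$.
- If both are long and have ends $c,c'$, then $\varphi_{cu}\varphi_{cv}+\varphi_{c'u'}\varphi_{c'v'}=\langle uu',vv'\rangle$.
- If both have size 1 and ends $c,c'$, then $\varphi_{cu}\varphi_{cv}+\varphi_{c'u}\varphi_{c'v}=\langle uc,vc\rangle-\beta_{c'}+\varphi_{c'u}+\varphi_{c'v}$.

For roots with $j=2$, these identities follow from Lemma 1(a) and the bound of two on the number of separated nodes. A root with $j=0$ has four intervals with at least seven nodes in total, so at most one interval is a singleton. It cannot cut both $uu'$ and $vv'$, and both sides of each identity vanish.

Substitution turns (4) into a homogeneous linear equation. It is nontrivial, because $y_{uv}$ occurs exactly once when $u,v\in D_c$ lie in different blocks. □

## 3. PBCs with three or more common nodes

Throughout this section we assume that $t\ge3$, that (C1) and (C2) hold, and that
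$$h:=2b+\varepsilon\ell-N\ge1 .$$
Roots are roots of (2). We put $\bar s=(\bar r-1)\ell+1$, so that $N-\varepsilon\ell=b+\bar s$ and $b-\bar s=h$.

### 3.1. Structural properties and two types of roots

**Lemma 7.**

(a) *There are at least $3r\ell/2$ inner nodes, and $b\ge2\ell+2$.*

(b) *If $t\ge4$, then $N\ge2r\ell+4$, $\varepsilon=0$ and $h\ge4$.*

(c) *If $\varepsilon>0$ or $h=1$, then $t=3$, and any two blocks together contain at least $\varepsilon+2$ long paths.*

(d) *If $h=1$, then $\bar r\ge4$ and $m_k\ge2\ell$ for all $k$.*

**Proof.** Summing (C2) gives $\sum_k m_k\ge tr\ell/2$. Together with $b=N-s$ and $2b-N=N-2s$, this proves (a) and (b).

In (c), part (b) gives $t=3$, so $m_k\le N-3-r\ell=b-\ell-2$. If $\varepsilon>0$, then $b\le\bar r\ell$. If $h=1$, then $b=(\bar r-1)\ell+2$. Either way $m_k<(\bar r-1)\ell$, so $B_k$ has at most $\bar r-2$ long paths. The other two blocks have at least $r-\bar r+2$.

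If $h=1$, the same bound reads $m_k\le(\bar r-2)\ell$. Then (C2) gives $m_k\ge2\ell$ and $\bar r\le r\le2\bar r-4$. □

In the following constructions, nodes outside $V$ form singleton shores.

*Type A.* A *family* consists of $r$ intervals in different paths with at least $s$ nodes in total. Make the rest of $V$ one shore, and distribute the intervals, unbroken, over further shores of size at most $b$. The result is a root. Any interval forms a family together with $r-1$ long paths other than its own.

*Type B.* An *arc* is a nonempty proper subset $K$ of $I$ whose nodes are cyclically consecutive. Its two *boundary blocks* are those with exactly one end in $K$. A *reserve* $R$ is a union of $\varepsilon$ long paths of the boundary blocks. It is empty if $\varepsilon=0$, and by Lemma 7(c) it can always be chosen to avoid any two given paths. Given $R$, a *$K$-set* consists of

- the nodes of $K$;
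- all inner nodes of blocks with both ends in $K$;
- a segment, possibly empty, at the $K$-end of each boundary path outside $R$.

A $K$-set $S$ is *balanced* if $\bar s\le|S|\le b$. In that case $S$, $V\setminus(R\cup S)$ and the individual paths in $R$ are the shores within $V$ of a feasible partition. It has $j=2$ and $x=\varepsilon$, so it is a root.

The *depth* $d_K(u)\in\{1,\dots,\ell\}$ of an inner node $u$ of a boundary path is its position counted from the end *outside* $K$. Write the size of the largest $K$-set as $\bar s+T_K$. This set contains a common node and all inner nodes outside $R$ of the two blocks at that node. Hence (C2) gives
$$T_K\ge\ell. \tag{5}$$

Let $U$ be a set of inner nodes on different boundary paths outside $R$, and let $d_K(U)$ be the sum of their depths. A *base* for $U$ is a $K$-set that contains, from the path of each $u\in U$, exactly the nodes deeper than $u$. The sizes of the bases form an interval of integers with largest element $\bar s+T_K-d_K(U)$. Passing to the complementary arc $K'=I\setminus K$ shows that the smallest element is $b-|U|-T_{K'}+d_{K'}(U)$.

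Call $U$ *free* if it has a base $S$ with $\bar s\le|S|\le b-|U|$. We have proved the following.

**Lemma 8.** *If $|U|\le h$, $d_K(U)\le T_K$ and $d_{K'}(U)\le T_{K'}$, then $U$ is free. In particular, by (5), $U$ is free whenever $|U|\le1$.* □

### 3.2. Reduction to cross pairs

For the rest of Section 3, let $\pi^Ty=\pi_0$ be an equation that holds for all type B roots and has $\pi_e=0$ for $e\notin E_n(V)$. We compare roots that differ in a few nodes, a standard technique for these polytopes (see [1, Lemma 3.1] and [5, Lemmas 4.1 and 4.2]).

If $v\notin S$ and both $S$ and $S\cup\{v\}$ are balanced $K$-sets, comparing their roots gives
$$2\pi(v,S)=\pi\big(v,V\setminus(R\cup\{v\})\big). \tag{6}$$
If $\{u,v\}$ is free with base $S$, then (6) applies to both $S$ and $S\cup\{u\}$. Therefore
$$\pi_{uv}=0\quad\text{whenever }\{u,v\}\text{ is free}. \tag{7}$$

A *cross pair* consists of two inner nodes on different paths.

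**Lemma 9.** *Suppose that $\pi$ vanishes on all cross pairs and that, for each family, $\pi^Ty=\pi_0$ holds for at least one corresponding type A root. Then $(\pi,\pi_0)$ is a multiple of the coefficient vector and right-hand side of (2).*

**Proof.** For an interval $J$, let $f(J)=\pi(J,V\setminus J)$. Since $\pi$ vanishes on cross pairs, every family satisfies
$$f(J_1)+\dots+f(J_r)=\pi_0 .$$
Fix long paths $Q^1,\dots,Q^r$. Completing the intervals of a nonempty path $P$ by the same $r-1$ long paths shows that $f$ takes a single value $f_P$ on them. By Lemma 7(a), there is a nonempty path $P\notin\{Q^1,\dots,Q^r\}$. Substituting any such $P$ for $Q^i$ in the family $\{Q^1,\dots,Q^r\}$ gives $f_P=f_{Q^i}$. Thus $f(J)=\pi_0/r$ for all intervals $J$.

Subtracting a multiple of (2), taken as an equation, preserves the hypotheses. So we may assume that $\pi_0=0$, and we must show that $\pi=0$.

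*Pairs of inner nodes.* We have $f(J)=\sum_{u\in J}f(\{u\})-2\pi(E_n(J))$, so $\pi(E_n(J))=0$ for every interval $J$. Induction on $|J|$ shows that $\pi$ vanishes on the pair of end nodes of $J$. Hence $\pi$ vanishes on all pairs of inner nodes, and $\pi(u,I)=f(\{u\})=0$ for each inner node $u$.

*An inner node and a common node.* Let $u$ lie in $B_k$, and let $K=\{i_{k+1},\dots,i_{k+q}\}$ with $1\le q<t$. Choose a reserve that avoids $u$. By Lemma 8, $\{u\}$ is free, so (6) gives $2\pi(u,K)=\pi(u,I)=0$. Varying $q$, we obtain $\pi_{uc}=0$ for all $c\in I$.

*Pairs of common nodes.* By Lemma 8, every arc $K$ has a balanced $K$-set, and its root gives $\pi(K,I\setminus K)=0$. As for intervals, it follows that $\pi(E_n(K))=0$ for all arcs, and then that $\pi$ vanishes on the pair of end nodes of every arc. Since $t\ge3$, any two common nodes are the end nodes of an arc. □

### 3.3. Coefficients of cross pairs

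For $c\in I$, write $d_c$ and $T_c$ for $d_{\{c\}}$ and $T_{\{c\}}$. Thus $T_{i_k}=m_{k-1}+m_k-(r-1)\ell$. The paths ending at $c$ are the *paths at $c$*. A cross pair $u,v$ on such paths is *shallow at $c$* if $d_c(u)+d_c(v)\le T_c$.

**Lemma 10.** *Let $h\ge2$. Then $\pi_{uv}=0$ if the pair $u,v$ is shallow at some common node, or if $u,v$ are inner nodes of two blocks with no common end.*

**Proof.** Let the pair be shallow at $c$. Take $K=\{c\}$ and a reserve that avoids $u$ and $v$. The largest base for $\{u,v\}$ has at least $\bar s$ nodes, and the smallest has at most $2\ell-1\le b-2$. Since $\bar s\le b-2$, the pair is free.

In the second case, $t\ge4$ and $R=\emptyset$. Let $K$ be either of the two arcs bounded by the blocks of $u$ and $v$, and let $c\in K$ be an end of the block of $u$. The largest base contains $c$ and all inner nodes of the paths at $c$, except at most $\ell$ on the path of $u$. By (C2), it has at least $s=\bar s$ nodes. This holds for both arcs, so the pair is free by Lemma 8.

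In both cases (7) applies. □

Suppose now that $\pi^Ty=\pi_0$ holds for *all* roots. Let $J,J'$ be intervals in different paths with $|J|+|J'|\ge\ell+1$. Together with $r-2$ other long paths they form a family. Since $2\ell\le b$, the intervals $J$ and $J'$ may form two shores or one. Comparing these roots gives
$$\pi(J,J')=0\qquad(|J|+|J'|\ge\ell+1). \tag{8}$$

**Lemma 11.** *Let $h=1$, and suppose that $\pi^Ty=\pi_0$ holds for all roots. If $G$ is not exceptional, then $\pi$ vanishes on all shallow pairs.*

**Proof.** For $\ell=1$ this follows from (8), so let $\ell\ge2$. By Lemma 7, $t=3$ and $\bar r\ge4$.

*Claim 1: All pairs that are shallow at $c$ have the same coefficient $\theta_c$.*

Fix a reserve $R$ for $K=\{c\}$. Let $u,v,w$ lie on three different paths at $c$ outside $R$, where the pair $u,v$ is shallow and $d_c(w)=1$. The largest base for $\{u,v,w\}$ has at least $\bar s-1$ nodes, and the smallest has at most $3\ell-2\le\bar s-1$. So some base $S$ has exactly $\bar s-1$ nodes. Applying (6) to $S\cup\{u\}$ and $S\cup\{w\}$ gives $\pi_{uv}=\pi_{wv}$.

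The paths at $c$ outside $R$ have at least $\bar r\ell$ inner nodes, so at least four of them are nonempty. Repeated replacements of the above kind therefore link every shallow pair outside $R$ to every pair of depth-one nodes outside $R$. All these pairs have the same coefficient.

Two reserves that differ in one path both avoid some three nonempty paths at $c$, so they yield the same value. Any two reserves are linked by such exchanges, and every pair is avoided by some reserve. This proves Claim 1.

*Claim 2: $\theta_c=0$ unless $\ell=2$, $T_c=2$ and $\varepsilon=0$.*

By Lemma 7(c), there are two long paths $P=(u_1,\dots,u_\ell)$ and $P'=(v_1,\dots,v_\ell)$ at $c$, indexed by depth. If $\ell\ge3$, then (8) applies to each term on the right of
$$\theta_c=\pi_{u_1v_1}=\pi(P\setminus\{u_1\},P'\setminus\{v_1\})+\pi(u_1,P')+\pi(P,v_1)-\pi(P,P'),$$
so $\theta_c=0$. If $\ell=2$, then (8) gives
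$$\pi_{u_\alpha v_{\alpha'}}=(-1)^{\alpha+\alpha'}\theta_c\qquad(\alpha,\alpha'\in\{1,2\}), \tag{9}$$
and likewise for any two long paths at $c$. If $T_c\ge3$, the pair $u_1,v_2$ is shallow, so $\theta_c=-\theta_c$.

Finally, let $\ell=T_c=2$ and $\varepsilon>0$. Choose a reserve that avoids $P$ and $P'$, and a path $(q_1,q_2)$ in it, indexed by depth. Let $S^*$ be the largest $\{c\}$-set. The sets
$$S_1=S^*\setminus\{u_1,u_2\},\qquad S_2=S^*\setminus\{u_1,v_1\}$$
are balanced and have $\bar s=b-1$ nodes. In the type B root of $S_i$, move $q_2$ into $S_i$. Its path is still cut twice, so the result is a root, and $\pi(q_2,S_i)=\pi_{q_1q_2}$ for $i=1,2$. Hence $\pi_{q_2v_1}=\pi_{q_2u_2}$, and (9) gives $\theta_c=0$. This proves Claim 2.

Suppose that some $\theta_c$ is nonzero, so that $\ell=2$ and $\varepsilon=0$. By Lemma 7(d), every block has at least two nonempty paths. Consider two such paths with ends $c,c'$. If their sizes are equal, then $\theta_c=\theta_{c'}$, directly for size 1 and by (9) for size 2. If their sizes differ, then (8) gives $\theta_c=-\theta_{c'}$.

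All three values $\theta_c$ are therefore nonzero. By Claim 2, $T_c=2$ for all $c$, which means $m_1=m_2=m_3=r$. Then $N=3r+3$ and $b=r+4$, so $h=1$ forces $r=4$. A block with sizes $(2,1,1,0)$ would give both $\theta_c=\theta_{c'}$ and $\theta_c=-\theta_{c'}$. So each block has sizes $(2,2,0,0)$ or $(1,1,1,1)$. As there are at least four long paths, $G$ is exceptional. □

## 4. PBC facets on complete graphs

### 4.1. The bisection cut and equicut polytopes

Equation (8) rests on partitions with more than two shores. For bisections we compensate by asking slightly more than (C2). For the special PBCs treated in [2], the equicut case of the next theorem is due to De Souza & Laurent. The corresponding results for $t=2$ are [7, Theorems 18 and 19].

**Theorem 12.** *Let $G$ be a PBC with $t\ge3$ that satisfies (C1) and $N\ge2r\ell+3$. Suppose that, for each $k$, either $m_{k-1}+m_k\ge r\ell+2$ or $\{m_{k-1},m_k\}=\{0,r\ell\}$. Then (1) defines a facet of $\mathrm{BC}_b(K_n)$ for all $n$ with $N\le n\le2b-1$.*

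For $t\ge4$, the bound on $N$ is automatic by Lemma 7(b).

**Proof.** We have $b\ge(r+1)\ell+2$, $\varepsilon=0$ and $h\ge3$. Validity follows from Proposition 2. Let $\pi^Ty=\pi_0$ hold for all bisections that are roots. It suffices to show that this equation is a multiple of $a^Ty=2r$, up to a multiple of $y(E_n)=b(b-1)$ when $n=2b-1$.

*Case 1: $n=N$.* All type B roots are bisections. Since $r\ell\le b$, each family also gives a bisection, with all its intervals in one shore. By Lemmas 9 and 10, we need only show that $\pi_{uv}=0$ for cross pairs in one block or in two consecutive blocks.

Let $u,v$ lie in $B_k$. Start with the smallest base for $\{u,v\}$ with $K=\{i_{k+1}\}$. Enlarge it one node at a time, through the other $r-2$ paths of $B_k$, then the paths of $B_{k+1}$, then $i_{k+2}$, and so on, ending with the paths of $B_{k-1}$. Every set obtained is a base for $\{u,v\}$ with respect to some arc. The first has at most $2\ell-1\le b-2$ nodes, and the last has at least $N-1-2\ell\ge s$. So the pair is free for some arc, and (7) applies.

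Let $u,v$ lie in consecutive blocks that meet at $c$. Neither block has total size 0, so $T_c\ge\ell+2$. By Lemma 10 we may assume that $d_c(u)+d_c(v)\ge\ell+3$. Let $J$ and $J'$ consist of the nodes of smaller depth on the paths of $u$ and $v$, respectively. Then $|J|+|J'|\ge\ell+1$, so $J$, $J'$ and $r-2$ other long paths form a family. Adding $u$, $v$, or both gives three more families. The alternating sum of the four bisection equations yields $\pi_{uv}=0$.

*Case 2: $n>N$.* Let $W=V_n\setminus V$, and fix $w\in W$. Call $X\subseteq V_n\setminus\{w\}$ *admissible* if $X\cap V$ is a balanced $K$-set for some arc $K$ and $n-b\le|X|\le b-1$. Then $X$ and $X\cup\{w\}$ both define bisections that are roots. So $\pi(w,X)=\frac12\pi(\delta(w))$ for every admissible $X$.

Order $V$ cyclically: first $i_1$, then the paths of $B_1$ one after another, each traversed toward $i_2$, then $i_2$, and so on. Put $\sigma=r\ell+1$, so that $s+1\le\sigma\le b-2$. A *run* is a set of $\sigma$ or $\sigma+1$ consecutive nodes in this order. Since $N\ge2r\ell+3$, a run and its complement in $V$ both have more than $r\ell$ nodes, so both meet $I$. Every run is therefore a balanced $K$-set for some arc $K$.

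A run of $\tau$ nodes becomes admissible when any $z_\tau=\max\{0,n-b-\tau\}$ nodes of $W\setminus\{w\}$ are added. As $n-b=s+|W|$, we have $z_\tau\le|W|-1$, and $z_{\sigma+1}\le|W|-2$ if $|W|\ge2$.

It follows that $\pi(w,S)$ depends only on the size of the run $S$. Each $v\in V$ is the difference of two nested runs, so $\pi_{wv}$ takes a single value $\theta_w$ for $v\in V$.

Next, let $w'\in W\setminus\{w\}$. Take an admissible set that avoids $w'$ and meets $V$ in a run of $\sigma+1$ nodes. Replacing the last node of the run by $w'$ gives another admissible set, so $\pi_{ww'}=\theta_w$. Thus all edges that meet $W$ have the same coefficient $\theta$.

If $n\le2b-2$, the admissible set built from a run of $\sigma$ nodes has at most $b-2$ nodes. It stays admissible when the run is extended by one node, so $\theta=0$. If $n=2b-1$, subtract $\theta$ times the equation $y(E_n)=b(b-1)$.

In both situations $\pi$ is now supported on $E_n(V)$. Every bisection of $V$ extends to one of $V_n$, so Case 1 completes the proof. □

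The bound $r\ell+2$ cannot be lowered to $r\ell+1$. Take $t=r=4$ and $b=16$. Let $B_1$ have sizes $(2,1,1,0)$ and the other blocks sizes $(2,1,1,1)$, so that $N=23$ and $s=7$. Let $u,v$ be the neighbors of $i_2$ on the long paths of $B_1$ and $B_2$.

A root with $j=0$ separates at least one of $u,v$ from $i_2$, since otherwise its intervals have at most six nodes. A root with $j=2$ does not separate both, since the shore of $i_2$ would then have at most six nodes. Hence all bisections that are roots satisfy
$$\langle ui_2,vi_2\rangle-\langle i_1u,i_2u\rangle-\langle i_2v,i_3v\rangle+1=\tfrac12\sum_{k=1}^4y_{i_ki_{k+1}} .$$
This equation involves $y_{uv}$, so (1) does not define a facet of $\mathrm{BC}_{16}(K_{23})$.

### 4.2. The node-capacitated multicut polytope

We now reach the main result.

**Theorem 13.** *Let $G=(V,E)\subseteq K_n$ be a PBC with $t\ge3$ common nodes, and let $N=|V|\le n$.*

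(a) *For $t\ge4$, inequality (1) defines a facet of $\mathrm{NCMC}_b(K_n)$ if and only if (C1) and (C2) hold.*

(b) *For $t=3$, inequality (1) defines a facet of $\mathrm{NCMC}_b(K_n)$ if and only if (C1) and (C2) hold, $N\le2b-1$, and $G$ is not exceptional.*

(c) *Suppose that (C1) holds and $N>2b$. If $t\ge4$, then (2) does not define a facet of $\mathrm{NCMC}_b(K_n)$. If $t=3$ and (C2) holds, then (2) defines a facet if and only if $\ell$ does not divide $N-2b$.*

**Proof.** All the negative statements follow from Propositions 4, 5 and 6.

In the remaining cases, (C1) and (C2) hold, $h\ge1$, and $G$ is not exceptional. For (a) this uses Lemma 7(b). For (c), note that an exceptional PBC satisfying (C1) has $N=2b-1$. In (a) and (b) we have $\varepsilon=0$, so it suffices to treat (2), which is valid by Proposition 2. Let $\pi^Ty=\pi_0$ hold for all its roots.

*Claim 1: $\pi$ vanishes on every edge at a node $w\notin V$.*

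In a root of type A or B, the shore $\{w\}$ can be merged with any other shore $S$ of size less than $b$. The result is again a root, so $\pi(w,S)=0$.

Every other node outside $V$ is a singleton shore in these roots, and every inner node is a singleton shore in some type A root. So $\pi_{wv}=0$ for all $v\notin I$. For $c\in I$, the sizes of the $\{c\}$-sets range from 1 to $\bar s+T_c$. Taking $S$ to be one of size $\bar s<b$ gives $\pi_{wc}=0$.

The results of Section 3 now apply to $\pi$.

*Claim 2: $\pi$ vanishes on all cross pairs.*

If the blocks of the two nodes have no common end, then $t\ge4$ and $h\ge4$, so Lemma 10 applies.

Otherwise the nodes lie on two paths $P,P'$ at some $c\in I$. For $0\le\alpha\le|P|$ and $0\le\alpha'\le|P'|$, put
$$\Phi(\alpha,\alpha')=\pi\big(\{u\in P:d_c(u)\le\alpha\},\ \{v\in P':d_c(v)\le\alpha'\}\big).$$
If $\alpha+\alpha'\le\ell$, every pair in this sum is shallow by (5), so $\Phi(\alpha,\alpha')=0$ by Lemma 10 or Lemma 11. If $\alpha+\alpha'\ge\ell+1$, then $\Phi(\alpha,\alpha')=0$ by (8). Thus $\Phi$ is identically zero. For $u\in P$ and $v\in P'$ of depths $\alpha$ and $\alpha'$, we obtain
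$$\pi_{uv}=\Phi(\alpha,\alpha')-\Phi(\alpha-1,\alpha')-\Phi(\alpha,\alpha'-1)+\Phi(\alpha-1,\alpha'-1)=0 .$$

By Lemma 9, every equation satisfied by all roots is a multiple of (2), taken with equality. Hence (2) defines a facet. □

For $t=2$, Proposition 5 shows that (C1) and $N\le2b-1$ are necessary, and (C2) is then automatic. These conditions force more than $r$ paths to be nonempty. They are sufficient by [7, Theorem 22] when $\ell\ge2$. When $\ell=1$, inequality (1) is a facet-defining multistar inequality of [6] (see [7, Proposition 2], with $|S|=2$ and $d=b-r$). Together with Theorem 13, this gives a single criterion for all $t\ge2$: *inequality (1) defines a facet of $\mathrm{NCMC}_b(K_n)$ if and only if (C1) and (C2) hold, $N\le2b-1$, and $G$ is not one of the two exceptional PBCs.*

## 5. Concluding remarks

Whether a PBC inequality defines a facet of $\mathrm{NCMC}_b(K_n)$ can now be decided from its path sizes in $O(rt)$ arithmetic operations.

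Two related questions are not settled here. For $t=3$ and $N>2b$, we do not classify the strengthened inequalities whose PBCs violate (C2). For bisection cut polytopes, Theorem 12 gives only a sufficient condition. The example after it shows that the exact criterion there differs from that of Theorem 13.
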